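# Learning While Queueing: The Optimal Payoff Gap with Unknown Client Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients arrive at a queueing system with heterogeneous servers, each bringing $N$ tasks on average. The payoff of a task depends on its server and on the hidden class of its client. The operator does not know the payoffs, the arrival rates, or the number of classes. Hsu, Xu, Lin and Bell placed the payoff rate lost to learning in this system between the orders $\log N/N$ and $\sqrt{\log N/N}$.

We close this gap. One simple policy, given only the server capacities, loses $O(\log N/N)$ to learning on every instance, and $O(1/\sqrt N)$ uniformly over payoffs and classes. Neither rate can be improved. When the shadow prices of the servers are unique, a backlog of order $\log N$ suffices, and this order is necessary if some price is positive. With unique prices, a variant that is also told $N$ attains the best leading constant available to an operator who knows all the statistics.

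*Key words:* queueing, learning, multi-armed bandit, shadow prices, backpressure.

## 1. Introduction

Many service platforms handle clients who each bring a long sequence of similar tasks. Which server suits a client must be discovered by trying servers on her tasks. Because the servers have limited capacity, the operator must also decide who gets the scarce ones and who waits.

Hsu et al. (2022) formulated this problem for an operator who knows nothing about the client population. They compare the payoff rate over $T$ periods with that of a full information linear program. With $N$ tasks per client on average and $O(V)$ clients in the system, their policy has a payoff gap of order
$$\frac1V+\sqrt{\frac{\log N}{N}}+\frac{NV}{T}.$$
The middle term is the cost of learning, and their lower bound for it has order $\log N/N$. We know of no later improvement. This paper determines the cost of learning, along with the backlog needed to achieve it.

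Our policy is called *NEST: the Newcomer Explores, then STays*. The most recent arrival runs a bandit algorithm, with each server's payoff reduced by a price proportional to its queue length. When the next client arrives, she joins the queue of the server she used last and remains there.

The analysis builds on an idea of Johari, Kamble and Kanoria (2021). They measure the cost of learning at the *shadow prices of the full information problem*. At these prices some classes are indifferent between servers, and moving work among tied servers repairs capacity violations for free. They carry this out in a continuum market with known statistics and no waiting. Three further steps are needed in a finite queueing system with unknown statistics.

*First*, queue prices only approximate the shadow prices, so exact ties become near ties. These are the hardest bandit problems, and they produce the square root in the usual drift analysis. We use that analysis only to locate the queue prices, and then evaluate the loss at the true shadow prices.

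*Second*, the shadow prices need not be unique, and the queue prices may then wander over a whole polytope. Projecting them onto its affine hull gives an inequality in which the loss is bounded by half of itself plus small terms.

*Third*, the best constant requires learning goals that depend on the unknown classes. We show that testing about $\log^2N$ clients is enough to set these goals.

Section 2 reviews related work, and Section 3 gives the model. Section 4 defines the policies. Section 5 states the results and sketches the proofs, and Section 6 concludes. The appendices contain complete proofs.

## 2. Related literature

**Matching with learning.** The model and the bound to be improved are those of Hsu et al. (2022). Johari et al. (2021) remark on the distance between the two bounds, but their theorems concern the continuum market described above. From them we take the accounting at shadow prices, the guess-then-confirm structure of Section 4.2, and the constant in (2). They also propose, without a guarantee, freezing each worker's queue prices on arrival. Massoulié and Xu (2018), Bimpikis and Markakis (2019), and Shah et al. (2020) study throughput when job types are hidden and outcome distributions are known.

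**Stochastic bandits.** Our index is an anytime form of MOSS (Audibert and Bubeck 2009, Degenne and Perchet 2016), and its analysis is standard. The program (2) and the change of measure behind it go back to Chernoff (1959), Lai and Robbins (1985), and Agrawal et al. (1989). Azar et al. (2013) learn a finite set of bandit models from a sequence of problems, without capacity constraints. Reduced costs also give logarithmic regret for nondegenerate bandits with knapsacks (Flajolet and Jaillet 2015, Li et al. 2021). There the parameters are learned once, whereas here every client poses a new problem.

**Queue lengths as prices.** This device comes from backpressure and drift-plus-penalty control (Tassiulas and Ephremides 1992, Neely 2010). For known payoffs, Huang and Neely (2011) prove exponential attraction to a unique multiplier. Neely (2006) and Ashlagi et al. (2020) obtain losses that are exponentially small in the backlog. Our drift estimates are in the style of Hajek (1982). The added difficulty here is that decisions carry persistent errors of order $N^{-1/2}$, which must not appear in the final bound.

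## 3. The model and the optimization problem

### 3.1. Preliminaries

**Servers.** Time is slotted, and the system starts empty. Each server $j\in\{1,\dots,J\}$ can perform $\mu_j$ tasks per slot, where $\mu_j$ is a positive integer. Let $\bar\mu=\sum_j\mu_j$.

**Clients.** There are finitely many classes $i$, with rates $\lambda_i>0$ and total rate $\lambda=\sum_i\lambda_i<\bar\mu$. At most one client arrives at the start of each slot. A client of class $i$ arrives with probability $\lambda_i/N$, independently across slots, and we take $N\ge4\bar\mu$. Her number of tasks is geometric on $\{1,2,\dots\}$ with mean $N$, and she leaves when they are done. Let $Z_t$ be the number of clients present in slot $t$.

**Payoffs.** A task of class $i$ performed by server $j$ yields an independent Bernoulli payoff with mean $C_{ij}$, observed at the end of the slot. We merge classes with identical rows $C_i$.

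**Policies.** The operator sees arrivals, payoffs and departures. It does not see classes or remaining numbers of tasks. It may assign several tasks of one client in a slot, and assignments beyond her last task count as unused capacity.

### 3.2. The benchmark

Let $R^*$ be the maximum of $\sum_{ij}C_{ij}x_{ij}$ over $x\ge0$ with $\sum_jx_{ij}=\lambda_i$ and $\sum_ix_{ij}\le\mu_j$. For a price vector $p$, define
$$u_i(p)=\max_j(C_{ij}-p_j),\qquad \Delta_{ij}(p)=u_i(p)-C_{ij}+p_j,\qquad g(p)=\mu\cdot p+\sum_i\lambda_iu_i(p).$$
By duality, $R^*=\min_{p\ge0}g(p)$. The minimizers form the set $P^*$ of *shadow prices*.

Since $\lambda<\bar\mu$, complementary slackness gives every $p\in P^*$ a zero coordinate. Hence $u_i(p)\ge\min_jC_{ij}\ge0$. A server with a positive price is used by some class $i$, so its price is $C_{ij}-u_i(p)\le1$. Thus $P^*$ is a polytope in $[0,1]^J$.

### 3.3. The payoff gap

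The objective is to make
$$\Gamma_T=R^*-\frac1T\,\mathbb E[\text{total payoff in slots }1,\dots,T] \tag{1}$$
small while keeping the *backlog* $\sup_t\mathbb EZ_t$ small.

Fix $p^*\in P^*$. Call a pair $(i,j)$ *tight* if $\Delta_{ij}(p^*)=0$, and let $\mathcal J(i)$ be the set of servers that are tight for $i$. Call $i'$ a *rival* of $i$ if the two rows agree on $\mathcal J(i)$ and $\mathcal J(i)\cap\mathcal J(i')=\emptyset$. With $\mathrm{kl}$ denoting the Bernoulli divergence, set
$$\kappa_i=\min_{z\ge0}\Big\{\sum_j\Delta_{ij}(p^*)z_j:\ \sum_jz_j\,\mathrm{kl}(C_{ij},C_{i'j})\ge1\text{ for all rivals }i'\Big\},\qquad \kappa(p^*)=\sum_i\lambda_i\kappa_i. \tag{2}$$

Constants written $K_0$ depend only on $\mu$ and $\lambda$. Constants written $K$ may depend on the whole instance $((\lambda_i),\mu,C)$. Neither depends on $N$, $V$ or $T$, and both may change from line to line. Unmarked norms and distances are Euclidean.

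## 4. NEST: A policy that needs no client statistics

NEST has one parameter $V\ge1$. The latest arrival is the *newcomer*. Every other client in the system belongs to the queue of one server, and $Q_j$ is the length of queue $j$.

> **NEST**
>
> 1. When a client arrives, the previous newcomer, if still present, joins the queue of the server she used last. The arriving client is then given the prices $p=Q/V$.
> 2. In each slot the newcomer, if present, performs one task. Her *eligible* servers are those with $p_j\le1+\min_kp_k$, and she first tries each of them once. After that, her $m$th task goes to an eligible server maximizing
> $$\widehat C_j-p_j+b_m(n_j),\qquad b_m(n)=\sqrt{2\log^+(m/n)/n}.$$
> Here $n_j$ is the number of her earlier tasks at $j$, and $\widehat C_j$ is their average payoff.
> 3. Each server spends its remaining capacity on the oldest clients in its queue, one task per client.

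### 4.1. Key features of NEST via an example

Take a senior and a junior server, each of capacity one, and three classes.

| Class | Rate | Senior payoff | Junior payoff |
|---|---|---|---|
| Hard | 0.6 | 0.8 | 0.2 |
| Easy | 1.2 | 0.8 | 0.6 |
| Routine | 0.1 | 0.8 | 0.9 |

The benchmark gives the senior server all Hard tasks and one third of the Easy tasks. The unique shadow price vector is $p^*=(0.2,0)$.

1. *Near ties are harmless.* The priced payoffs of an Easy client differ by $|p_1-p_2-0.2|$. When this is about $N^{-1/2}$, she cannot reliably find the better server, and her regret at the prices $p$ has order $\sqrt N$. At $p^*$ her regret is zero. Any imbalance she causes changes the queues, and later Easy clients correct it.

2. *Stopping requires no knowledge of $N$.* The time until the next arrival is geometric. The probability of staying at a server is therefore proportional to the expected number of trials there. A server that is rarely tried is rarely kept.

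3. *Rivals make exploration costly.* Routine is a rival of Hard, since the senior server cannot tell them apart. Hard clients must therefore send some tasks to the junior server. Here $\kappa(p^*)=0.6\cdot0.4/\mathrm{kl}(0.2,0.9)\approx0.18$.

### 4.2. Refining the learning goals

The variant NEST⁺ is told $N$. Put $L=\log N$, $\eta=L^{-1/8}$, $\rho=\sqrt\eta$ and $s=\lceil\sqrt L\rceil$. For $\theta\in[0,1]^J$, let $\Delta_j(\theta,p)=\max_k(\theta_k-p_k)-\theta_j+p_j$. Let $\mathrm{kl}_\eta(v,v')$ be the minimum of $\mathrm{kl}$ over arguments in $[0,1]$ within $\eta$ of $v$ and $v'$, respectively.

NEST⁺ keeps a *catalog* $\Theta$. The catalog is empty until $\lceil L^2\rceil$ full tests (step 3 below) have been completed. From then on, it consists of the vectors of average payoffs from those tests.

If $\max_jp_j>2$, the newcomer behaves as under NEST. Otherwise she follows the steps below, still at one task per slot.

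> **NEST⁺**
>
> 1. *Guess.* Perform $s$ tasks at each server. Pick $\theta\in\Theta$ within $\eta$ of the observed averages in every coordinate, and let $j^*$ maximize $\theta_j-p_j$. Minimize $\sum_j(\Delta_j(\theta,p)+\rho)z_j$ over $z\in[0,L]^J$ subject to
> $$\sum_jz_j\,\mathrm{kl}_\eta(\theta_j,\theta'_j)\ge1\quad\text{for all }\theta'\in\Theta\text{ with }\Delta_{j^*}(\theta',p)>\rho. \tag{3}$$
> If there is no such $\theta$, or no feasible $z$, go to step 3.
> 2. *Confirm.* Perform $s+\lceil Lz_j\rceil$ new tasks at each server $j$. If every new average is within $\eta$ of $\theta_j$, select $j^*$. Otherwise go to step 3.
> 3. *Full test.* Perform $\lceil L^2\rceil$ new tasks at each server. Select a server maximizing the new average minus the price.

A selected server receives all her later tasks, and she joins its queue at the next arrival. If that arrival interrupts step 2, she joins queue $j^*$. If it interrupts step 1 or 3, she joins a queue with the lowest price $p_j$.

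## 5. Main results

**Theorem 1.** *Under NEST, the following hold for all $N\ge4\bar\mu$, $V\ge1$ and $T\ge1$.*

*(a) The backlog is at most $K_0V$.*

*(b) Uniformly over classes and payoffs, $\Gamma_T\le K_0\left(\frac1{\sqrt N}+\frac1V+\frac{NV}T\right)$.*

*(c) On every instance, $\Gamma_T\le K\left(\frac{\log N}N+\frac1V+\frac{NV}T\right)$.*

*(d) If $P^*$ is a single point, $\Gamma_T\le K\left(\frac{\log N}N+e^{-V/K}+\frac{NV}T\right)$.*

**Theorem 2.** *Suppose that $P^*=\{p^*\}$ and all $C_{ij}\in(0,1)$. NEST⁺ has backlog at most $K_0V$. For $V\ge\log N$ and all $T$, it satisfies*
$$\Gamma_T\le\big(\kappa(p^*)+o(1)\big)\frac{\log N}N+K\Big(e^{-V/K}+\frac{N(V+\log^2N)}T\Big),$$
*where $o(1)\to0$ as $N\to\infty$, uniformly in $V$ and $T$.*

**Theorem 3.** *The following bounds hold for all policies, including those that know the instance and $N$. Let $p^*\in P^*$ and $B\ge1$.*

*(a) If all $C_{ij}\in(0,1)$, then $\Gamma_T\ge(\kappa(p^*)-o(1))\log N/N$, uniformly in $T$ and the policy.*

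*(b) For each $N\ge8$, there is an instance with $\mu=(1,1)$ and $\lambda=1$ on which $\Gamma_T\ge1/(240\sqrt N)$ for all $T$.*

*(c) If the backlog is at most $B$, then $\liminf_T\Gamma_T\ge\frac34e^{-10\lambda B}\max_jp^*_j$.*

*(d) There is an instance on which backlog at most $B$ implies $\liminf_T\Gamma_T\ge1/(20B)$.*

Parts (a) and (b) of Theorem 3 match the two learning rates in Theorem 1. Part (d) shows that the term $1/V$ cannot be removed in general.

Under the assumptions of Theorem 2, the optimal long-run gap is $(\kappa(p^*)+o(1))\log N/N$, whether or not the classes, rates and payoffs are known. NEST⁺ attains it when $V$ is a sufficiently large multiple of $\log N$, and also with the instance-independent choice $V=\log N\log\log N$. If some shadow price is positive, Theorem 3(c) shows that a backlog of order $\log N$ is necessary.

### 5.1. Proof sketch

Divide time into frames between arrivals. Let $x_{ij}$ be the rate at which a frame sends or commits class $i$ tasks to server $j$, and let $y_j$ be the rate of unused capacity. The loss measured at prices $q$ is
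$$\Lambda(q)=\sum_{ij}\Delta_{ij}(q)x_{ij}+q\cdot y.$$
Up to a transient, $\Gamma_T$ is at most the average of $\Lambda(p^*)$.

*Upper bounds.* The bandit rule makes $\Lambda(p)$ of order $N^{-1/2}+1/V$ at the queue prices $p$. Since $g$ grows linearly away from $P^*$, this keeps $p$ near $P^*$ except in an exponentially small fraction of frames.

If $P^*$ is a point, every pair that costs anything at $p^*$ then has a gap bounded away from zero at $p$. Such a pair is used at rate $O(\log N/N)$. If $P^*$ is larger, we take $p^*$ in its relative interior and let $\tilde p$ be the projection of $p$ onto its affine hull. The losses at $p^*$ and $\tilde p$ have nearly the same average. Yet each frequently used pair costs at most half as much at $\tilde p$ as at $p^*$, which forces the loss to be small.

*Lower bounds.* The learning bounds follow by changing the class of one tagged client. The backlog bounds follow from fluctuations in arrivals.

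## 6. Conclusion

In the queueing system of Hsu et al., the cost of learning is $O(\log N/N)$ on each instance and $\Theta(1/\sqrt N)$ in the worst case. With unique shadow prices and payoffs in $(0,1)$, ignorance of the client population does not change the coefficient of $\log N/N$.

We have not determined that coefficient when the prices are not unique, and we have not analyzed the algorithm of Hsu et al. itself. Our proofs also use the geometric number of tasks, and our constants deteriorate as $\lambda$ approaches $\bar\mu$.

## Appendix A. The queueing analysis

This appendix applies to both policies.

### A.1. Frames

Let $a=\lambda/N$, and let $t_n$ be the slot of the $n$th arrival. Frame $n$ consists of the slots $t_n,\dots,t_{n+1}-1$. Its length $F_n$ is geometric with mean $1/a$. Let $Q_n$ be the queue vector that sets its prices $p_n=Q_n/V$, so that $Q_1=0$.

Write $\mathbb E_n$ for expectation given everything up to the start of frame $n$, excluding the class of client $n$ and all remaining task counts. Let $\nu(t)$ count the arrivals through slot $t$, and define the average
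$$\langle f\rangle=\frac1{aT}\,\mathbb E\sum_{n\le\nu(T)}f_n .$$
Then $\langle1\rangle=1$. Since $\nu(T)\le T$ and the event $\{n\le\nu(T)\}$ is known at the start of frame $n$, we may replace $f_n$ by $\mathbb E_nf_n$ in this average.

We generate departures by attaching an independent coin, with heads probability $1/N$, to each of the $\bar\mu$ units of capacity in each slot. A client leaves after a task whose coin shows heads. Expected departures therefore equal expected tasks performed, divided by $N$.

Let $\xi_n$ be one plus the number of heads in frame $n$. Then $\|Q_{n+1}-Q_n\|_1\le\xi_n$. Choose $\sigma>0$ with $\bar\mu(e^\sigma-1)+\sigma\le\lambda/2$. Conditioning on $F_n$ gives
$$\mathbb E_ne^{\sigma(\xi_n+F_n/N)}\le e^\sigma\,\mathbb Ee^{aF_n/2}\le2e^\sigma. \tag{4}$$

We now suppress $n$. If the newcomer has class $i$, let $X_{ij}$ be the number of her tasks at $j$ in the frame, plus $N$ if she then joins queue $j$. For other classes, let $X_{ij}=0$. Let $Y_j$ be the capacity of server $j$ left unused in the frame. Put
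$$x=a\,\mathbb E_nX,\qquad y=a\,\mathbb E_nY,\qquad r=\sum_{ij}C_{ij}x_{ij},\qquad h=\lambda\,\mathbb E_n[Q_{n+1}-Q_n],$$
and define $\Lambda$ as in Section 5.1.

**Lemma 1.** *We have $\sum_jx_{ij}=\lambda_i$. For every $q\in\mathbb R^J$,*
$$g(q)-r=\Lambda(q)-q\cdot h. \tag{5}$$
*The unused capacity satisfies*
$$y_j\le K_0e^{-Q_j/K_0},\qquad p\cdot y\le K_0/V. \tag{6}$$
*For every orthogonal projection $\Pi$ and fixed $q\in[0,1]^J$,*
$$\big\langle\Pi(q-p)\cdot h\big\rangle\le K_0(1/V+NV/T). \tag{7}$$

*Proof.* The newcomer's expected number of tasks in the frame is $N$ times her probability of leaving in it. Given class $i$, the mean of $\sum_jX_{ij}$ is therefore $N$. This proves the first claim.

The capacity $\mu_jF$ is divided among the newcomer, the queued clients, and $Y_j$. Hence
$$N\,\mathbb E_n[Q_{n+1,j}-Q_{n,j}]=\mathbb E_n\Big[\sum_iX_{ij}+Y_j\Big]-\mu_j/a,$$
which says that $h_j=\sum_ix_{ij}+y_j-\mu_j$. Substituting $C_{ij}=u_i(q)+q_j-\Delta_{ij}(q)$ into $r$ gives (5).

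Server $j$ leaves capacity unused only when fewer than $\mu_j$ queued clients remain. Thus $Y_j\le\mu_jF\,\mathbf 1\{\xi>Q_j-\mu_j\}$, and (6) follows from (4).

Finally,
$$\|\Pi(Q_{n+1}-Vq)\|^2-\|\Pi(Q_n-Vq)\|^2\le2V\,\Pi(p_n-q)\cdot(Q_{n+1}-Q_n)+\xi_n^2.$$
Sum over $n\le\nu(T)$ and use $\|\Pi(Q_1-Vq)\|^2\le JV^2$ to obtain (7). ∎

### A.2. Backlog and concentration of prices

Let $\varepsilon$ be a deterministic bound on $\sum_{ij}\Delta_{ij}(p)x_{ij}$ that holds in every frame. Neither policy uses a pair with $\Delta_{ij}(p)>3$, so we may take $\varepsilon\le3\lambda$. Let $D_n=\operatorname{dist}(p_n,P^*)$.

**Lemma 2.** *(a) For all $t$, both $\mathbb E\|Q_{\nu(t)+1}\|_1$ and $\mathbb EZ_t$ are at most $K_0V$.*

*(b) There is a constant $K$ such that, whenever $K\varepsilon\le d$ and $0<d\le1$,*
$$\big\langle D\,\mathbf 1\{D>d\}\big\rangle\le K\big(e^{-dV/K}+NV/T\big).$$

*Proof.* Let $\mathcal K$ be either $\{0\}$ or $P^*$, and let $\hat p$ be the point of $\mathcal K$ nearest to $p$. In both cases there are $\gamma>0$ and $b\ge0$ with
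$$g(p)-g(\hat p)\ge2\gamma\lambda\|p-\hat p\|-b\qquad\text{for all }p\ge0. \tag{8}$$

For $\mathcal K=\{0\}$, take $2\gamma\lambda=1-\lambda/\bar\mu$ and $b=\lambda$. This works because $g(0)\le\lambda$ and
$$g(p)\ge\mu\cdot p-\lambda\min_jp_j\ge(1-\lambda/\bar\mu)\,\mu\cdot p.$$

For $\mathcal K=P^*$, we can take $b=0$. Indeed, Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. The polyhedron $P^*$ is defined by $p\ge0$ and the requirement that each affine piece of $g$ be at most $R^*$.

Subtract (5) at $\hat p$ from (5) at $p$. Using (6) and $\Lambda(\hat p)\ge0$, we get
$$(p-\hat p)\cdot h\le\varepsilon+K_0/V-\big(g(p)-g(\hat p)\big).$$
Put $W_n=V\operatorname{dist}(p_n,\mathcal K)$. The inequality $\|v+z\|\le\|v\|+(2v\cdot z+\|z\|^2)/(2\|v\|)$ and (8) give
$$\mathbb E_n[W_{n+1}-W_n]\le-2\gamma+\frac{V(\varepsilon+b)/\lambda+K_0}{W_n}.$$
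This is at most $-\gamma$ when $W_n\ge w:=(V(\varepsilon+b)/\lambda+K_0)/\gamma$.

If an increasing function $f$ satisfies $0\le f''\le cf'$, Taylor's theorem gives
$$f(u+z)-f(u)\le f'(u)\big(z+\tfrac c2z^2e^{c|z|}\big). \tag{9}$$
By (4), we can fix $c\in(0,\sigma/2]$ so that $\mathbb E_n[\frac c2z^2e^{c|z|}]\le\gamma/2$ whenever $|z|\le\xi_n+F_n/N$.

*(a)* Take $\mathcal K=\{0\}$ and $U_n=W_n+\gamma at_n/2$. The increments of $U_n$ are bounded in absolute value by $\xi_n+F_n/N$. Their conditional mean is at most $-\gamma/2$ when $W_n\ge w$. Apply (9) with $f(u)=e^{cu}$ in that case, and (4) otherwise, to get
$$\mathbb E_ne^{cU_{n+1}}\le e^{cU_n}+K_0e^{cw+c\gamma at_n/2}.$$
Summing over $n\le\nu(t)$ yields
$$\mathbb Ee^{cU_{\nu(t)+1}}\le K_0+K_0e^{cw}\sum_{t'\le t}ae^{c\gamma at'/2}\le K_0e^{cw+c\gamma at/2}.$$
Since $t_{\nu(t)+1}>t$, Jensen's inequality gives $\mathbb EW_{\nu(t)+1}\le w+K_0\le K_0V$.

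Each client present in slot $t$ either is counted in $Q_{\nu(t)+1}$ or leaves before the next arrival. The expected number of such departures is at most $\bar\mu/\lambda$, which proves the bound on $\mathbb EZ_t$.

*(b)* Take $\mathcal K=P^*$ and
$$f(u)=\int_{-\infty}^u\log\big(1+e^{c(v-dV/2)}\big)\,dv.$$
Then $0\le f''\le cf'$. Treating $W_n\ge w$ and $W_n<w$ separately in (9), we obtain
$$\mathbb E_nf(W_{n+1})-f(W_n)\le-\tfrac\gamma2f'(W_n)+Kf'(w).$$
Hence $\langle f'(W)\rangle\le Kf(W_1)/(aT)+Kf'(w)$.

We have $f(W_1)\le KV^2$, since $W_1\le V\sqrt J$. If $\varepsilon\le\gamma\lambda d/4$, then $f'(w)\le Ke^{-cdV/4}$. Finally, $f'(W_n)\ge\frac{cV}2D_n\mathbf 1\{D_n>d\}$. These three bounds prove the claim. ∎

### A.3. From frames to the payoff gap

**Lemma 3.** *For every $p^*\in P^*$, we have $\Gamma_T\le\langle\Lambda(p^*)\rangle+K_0NV/T$.*

*Proof.* Consider the payoff earned before the first arrival after slot $T$. A class $i$ client who joins queue $j$ is credited with $NC_{ij}$ in $\sum_{ij}C_{ij}X_{ij}$. Her expected payoff in that queue is $NC_{ij}$ times the probability that she has left by then. The expected total payoff is therefore at least
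$$T\langle r\rangle-N\,\mathbb E\|Q_{\nu(T)+1}\|_1.$$
At most $\bar\mu/a$ of this expectation is earned after slot $T$. By Lemma 2(a), $\Gamma_T\le\langle R^*-r\rangle+K_0NV/T$. Now apply (5) at $p^*$, and note that $\langle p^*\cdot h\rangle=\lambda\,p^*\cdot\mathbb EQ_{\nu(T)+1}/(aT)\ge0$. ∎

## Appendix B. Proof of Theorem 1

**Lemma 4.** *Under NEST, if $\Delta=\Delta_{ij}(p)>0$, then*
$$x_{ij}\le80(1+\lambda)\,\lambda_i\,\frac{\log(e+N\Delta^2)}{N\Delta^2}.$$
*Moreover, $x_{ij}=0$ if $\Delta>2$.*

*Proof.* Every best server at the prices $p$ is eligible, and every eligible server has gap at most $2$. Assume that $j$ is eligible. Run the index rule forever on a class $i$ client. Let $A_m$ be its $m$th choice, and let $n_j(M)$ count its choices of $j$ among the first $M$.

Fix a best server. We first bound the probability that its index at step $m$ is at most $u_i(p)-\Delta/2$. Split its possible sample sizes into the blocks $[2^k,2^{k+1})$. By Hoeffding's maximal inequality, the probability is at most
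$$\sum_{k\ge0}\exp\Big(-2^k\big(b_m(2^{k+1})+\Delta/2\big)^2\Big)\le\sum_{k\ge0}\frac{2^{k+1}}me^{-2^k\Delta^2/4}\le\frac{16}{m\Delta^2}.$$
Write $\ell=\log(e+M\Delta^2)$. Truncating this bound at one and summing, the expected number of such steps $m\le M$ is at most $32\ell/\Delta^2$.

Any other choice of $j$, apart from the first, requires that its average over its $n$ earlier samples exceed $C_{ij}+\Delta/2-b_M(n)$. For $n\ge32\ell/\Delta^2$ we have $b_M(n)\le\Delta/4$, so this event has probability at most $e^{-n\Delta^2/8}$. Altogether,
$$\mathbb En_j(M)\le1+(64\ell+8)/\Delta^2\le80\ell/\Delta^2.$$

Let $\beta=(1-a)(1-1/N)$. Independently of her payoffs, the newcomer performs an $m$th task in her frame with probability $\beta^{m-1}$. She joins queue $A_m$ right after that task with probability $\beta^{m-1}a(1-1/N)$. Therefore
$$x_{ij}\le\frac{\lambda_i(1+\lambda)}N\sum_m\beta^{m-1}\,\mathbb P(A_m=j)=\frac{\lambda_i(1+\lambda)}N\,\mathbb En_j(H),$$
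where $H$ is an independent geometric variable with mean $1/(1-\beta)\le N$. Jensen's inequality completes the proof. ∎

**Part (a)** is Lemma 2(a).

**Part (b).** Use $x_{ij}\le\lambda_i$ when $\Delta_{ij}(p)\le N^{-1/2}$, and Lemma 4 otherwise. This shows that we may take $\varepsilon\le K_0/\sqrt N$. By (5), (6) and $g(p)\ge g(p^*)$,
$$\Lambda(p^*)\le\varepsilon+K_0/V+(p^*-p)\cdot h.$$
Apply (7) with $\Pi$ the identity, and then Lemma 3.

**Preparation for (c) and (d).** Fix $p^*$ in the relative interior of $P^*$. Choose $\delta\in(0,1]$ such that every positive $\Delta_{ij}(p^*)$ and every positive $p_j^*$ is at least $6\delta$.

We may assume that $N$ is large enough for Lemma 2(b) to apply with $d=\delta$. For smaller $N$, both claims follow from $\Gamma_T\le\lambda$ by enlarging $K$. Note also that $0\le\Lambda(p^*)\le K_0$ and $\|h\|\le K_0$ in every frame.

**Part (c).** The functions $u_i$ are convex, and $\sum_i\lambda_iu_i(q)=R^*-\mu\cdot q$ on $P^*$. Hence each $u_i$ is affine on $P^*$. The functions $\Delta_{ij}(q)$ and $q_j$ are thus affine and nonnegative on $P^*$. Any of them that vanishes at the relative interior point $p^*$ vanishes on all of $P^*$.

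Choose $j(i)\in\mathcal J(i)$ for each $i$, and define the affine functions
$$\tilde\Delta_{ij}(q)=C_{i,j(i)}-q_{j(i)}-C_{ij}+q_j,\qquad\tilde\Lambda(q)=\sum_{ij}\tilde\Delta_{ij}(q)x_{ij}+q\cdot y.$$
We have $\tilde\Delta_{ij}\le\Delta_{ij}$ everywhere, with equality on $P^*$. By (5), $\tilde\Lambda(q)-q\cdot h=R^*-r$ on $P^*$, and hence on its affine hull.

Let $\tilde p=p^*+\Pi(p-p^*)$ be the orthogonal projection of $p$ onto that hull. Then
$$\Lambda(p^*)-\tilde\Lambda(\tilde p)=\Pi(p^*-p)\cdot h. \tag{10}$$

Suppose that $D\le\delta$. Then $\|\tilde p-p\|\le\delta$, so $\tilde\Delta_{ij}(\tilde p)\le\Delta_{ij}(p)+2\delta$. The terms of $\tilde\Lambda(\tilde p)$ fall into five cases.

- If $(i,j)$ is tight, then $\tilde\Delta_{ij}(\tilde p)=0$.
- If $(i,j)$ is not tight and $\Delta_{ij}(p)\le\delta$, then $\tilde\Delta_{ij}(\tilde p)\le3\delta\le\Delta_{ij}(p^*)/2$.
- If $(i,j)$ is not tight and $\Delta_{ij}(p)>\delta$, then $\tilde\Delta_{ij}(\tilde p)x_{ij}\le K\log N/N$ by Lemma 4.
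- If $p_j^*=0$, then $\tilde p_j=0$.
- If $p_j^*>0$, then $\tilde p_j\le p_j+\delta\le p_j+p_j^*/2$.

Together with (6), these give
$$\tilde\Lambda(\tilde p)\le\tfrac12\Lambda(p^*)+K\log N/N+K_0/V.$$

If instead $D>\delta$, then both $\Lambda(p^*)$ and $|\Pi(p^*-p)\cdot h|$ are at most $KD$, because $\|p-p^*\|\le D+\sqrt J$. Combining the two cases with (10), every frame satisfies
$$\tfrac12\Lambda(p^*)\le\Pi(p^*-p)\cdot h+K\Big(\frac{\log N}N+\frac1V+D\,\mathbf 1\{D>\delta\}\Big).$$
Average this inequality, and apply (7), Lemma 2(b) and Lemma 3.

**Part (d).** Here $D=\|p-p^*\|$. Suppose that $D\le\delta$. Every pair that is not tight has $\Delta_{ij}(p)\ge4\delta$, so $x_{ij}\le K\log N/N$ by Lemma 4. Every server with $p_j^*>0$ has $Q_j\ge5\delta V$, so (6) gives
$$p^*\cdot y\le Ke^{-V/K}. \tag{11}$$
By Lemma 2(b), the frames with $D>\delta$ contribute at most $K(e^{-V/K}+NV/T)$ to $\langle\Lambda(p^*)\rangle$. Lemma 3 completes the proof. ∎

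## Appendix C. Proof of Theorem 2

The backlog bound is Lemma 2(a). For the gap, take $N$ large and keep $\delta$ from Appendix B.

Imagine that all payoffs for a step of NEST⁺ are drawn when the step begins. Call the step *accurate* if all its averages are within $\eta/2$ of the client's true means. By Hoeffding's inequality, steps 1 and 2 each fail to be accurate with probability at most $2Je^{-L^{1/4}/2}$. Step 3 fails with probability at most $2Je^{-L^{7/4}/2}=o(1/N)$.

The three steps use $O(L^2)$ tasks in total. A step of length $m$ is interrupted with probability at most $am$. Its interruptions thus add at most $Nam=\lambda m$ to the mean of $\sum_jX_{ij}$.

**The bound $\varepsilon$.** Suppose that $\max_jp_j\le2$. If step 1 is accurate and finds an entry $\theta$, then $\|\theta-C_i\|_\infty\le3\eta/2$, so $\Delta_{ij^*}(p)\le3\eta$. If step 3 is accurate, it selects a server with gap at most $\eta$. When $\max_jp_j>2$, Lemma 4 applies instead.

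Thus we may take $\varepsilon=O(\eta)$, whatever the catalog contains. Since $\eta=o(\rho)$, Lemma 2(b) applies both with $d=\delta$ and with $d=\rho/4$.

**The catalog.** While $\Theta$ is empty, completing a full test depends only on the frame length and the coins. The tests that form the catalog are therefore independent samples from the client population. Call the catalog *good* if all these tests are accurate and every class occurs among them. It fails to be good with probability at most
$$2J\lceil L^2\rceil e^{-L^{7/4}/2}+\sum_i(1-\lambda_i/\lambda)^{L^2}=o(1/N).$$

**Lemma 5.** *Suppose that the catalog is good. Let $c_i$ be the conditional mean of $\sum_j\Delta_{ij}(p^*)X_{ij}$ for a newcomer of class $i$. If $D\le\delta$, then $c_i\le KL^2$. If $D\le\rho/4$, then $c_i\le(\kappa_i+o(1))L$.*

*Proof.* Let $D\le\delta$, so that $\max_jp_j\le2$. The tasks in the three steps and their interruptions cost $O(L^2)$. It remains to bound the cost of selecting a server that is not tight.

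An accurate full test selects a tight server, since $\eta+2\delta<6\delta$. Now suppose that step 2 is run with $j^*\notin\mathcal J(i)$. Let $\theta'$ be a catalog entry produced by class $i$. Then $\Delta_{j^*}(\theta',p)\ge4\delta-\eta>\rho$, so $\theta'$ appears in (3). By Chernoff's bound and independence across servers, step 2 selects $j^*$ with probability at most
$$\exp\Big(-L\sum_jz_j\,\mathrm{kl}_\eta(\theta_j,\theta_j')\Big)\le1/N.$$
A wrong selection costs at most $2N$ in expectation. Wrong selections therefore contribute $O(1)$, which proves the first claim.

Now let $D\le\rho/4$, and suppose that step 1 is accurate. It then finds an entry $\theta$, and this entry was produced by class $i$, because distinct rows differ by more than $2\eta$ in some coordinate. For any entry $\theta'$, produced by a class $i'$, we have
$$|\Delta_j(\theta',p)-\Delta_{i'j}(p^*)|\le\eta+\rho/2\le\rho\qquad\text{for all }j. \tag{12}$$
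In particular, $j^*\in\mathcal J(i)$.

If $\theta'$ appears in (3), then (12) gives $j^*\notin\mathcal J(i')$. Either $C_{i'}$ differs from $C_i$ on $\mathcal J(i)$, or $\Delta_{i'j}(p^*)$ is a positive constant on $\mathcal J(i)$. In the second case, $i'$ is a rival of $i$.

Take an optimal solution of (2), and increase its coordinates in $\mathcal J(i)$, which cost nothing. This gives a fixed vector $z^0$ of cost $\kappa_i$ with $\sum_jz_j^0\,\mathrm{kl}(C_{ij},C_{i'j})\ge1$ for both kinds of $i'$. By continuity of $\mathrm{kl}$ on $(0,1)^2$, a multiple $(1+o(1))z^0$ is feasible for (3). By (12) and optimality, the vector $z$ chosen by the policy satisfies
$$\sum_j\Delta_{ij}(p^*)z_j\le\sum_j\big(\Delta_j(\theta,p)+\rho\big)z_j\le(1+o(1))\sum_j\big(\Delta_{ij}(p^*)+2\rho\big)z_j^0=\kappa_i+o(1).$$

Step 1 and its interruptions cost $O(\sqrt L)$. After an accurate step 1, step 2 costs at most $(\kappa_i+o(1))L$, and its interruptions are free because $j^*$ is tight. The probability that step 1 is inaccurate or that step 3 is reached is $O(e^{-L^{1/4}/2})$. Testing and interruptions in those cases therefore contribute $o(1)$. Adding the $O(1)$ for wrong selections proves the second claim. ∎

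**Completing the proof.** We bound $\langle\Lambda(p^*)\rangle$. As in Theorem 1(d), the frames with $D>\delta$ and the unused capacity term (11) contribute at most $K(e^{-V/K}+NV/T)$. The remaining terms come from four kinds of frames with $D\le\delta$.

- *The catalog is empty.* Each such frame completes a full test with probability at least $1/2$. Their expected number is at most $2\lceil L^2\rceil$, so they contribute at most $KNL^2/T$.
- *The catalog is formed but not good.* An arrival in a slot is independent of the past, so these frames contribute $o(1/N)$.
- *The catalog is good and $D>\rho/4$.* By Lemmas 5 and 2(b), these frames contribute at most
$$\frac{KL^2}{N\rho}\Big(e^{-\rho V/K}+\frac{NV}T\Big)\le o(1/N)+\frac{KNV}T,$$
where we used $\rho V\ge L^{15/16}$.
- *The catalog is good and $D\le\rho/4$.* By Lemma 5, these frames contribute at most $\sum_i\lambda_i(\kappa_i+o(1))L/N$.

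Adding these contributions and applying Lemma 3 proves the theorem. ∎

## Appendix D. Proof of Theorem 3

The expected number of class $i$ tasks that arrive by slot $T$ is $\lambda_iT$. Substituting $C_{ij}=u_i(p^*)+p_j^*-\Delta_{ij}(p^*)$ into (1) gives, for any policy,
$$T\Gamma_T=\sum_{ij}\Delta_{ij}(p^*)\,\mathbb E[\text{class }i\text{ tasks done at }j]+\sum_iu_i(p^*)\,\mathbb E[\text{class }i\text{ tasks left}]+\sum_jp_j^*\,\mathbb E[\text{unused capacity at }j]. \tag{13}$$
All terms are nonnegative.

Choose a slot uniformly from $1,\dots,T$, condition on a class $i$ arrival in it, and tag that client. Write $\mathbb P^i$ and $\mathbb E^i$ for the resulting law and expectation. Let $G$ be her number of tasks, and let $n_j$ count those done at $j$ by slot $T$. By (13),
$$N\Gamma_T\ge\sum_i\lambda_i\ell_i,\qquad\ell_i=\mathbb E^i\Big[\sum_j\Delta_{ij}(p^*)n_j+u_i(p^*)\Big(G-\sum_jn_j\Big)\Big]. \tag{14}$$

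Changing her class changes only the law of her payoffs. Condition on all other randomness, including $G$, and apply the chain rule. The divergence between the two laws of the history through slot $T$ is then
$$\mathrm{KL}(\mathbb P^i,\mathbb P^{i'})=\sum_j\mathbb E^i[n_j]\,\mathrm{kl}(C_{ij},C_{i'j}). \tag{15}$$

**Part (a).** Let $L=\log N$. We may assume that $N\Gamma_T\le\kappa(p^*)L$, so $\ell_i\le KL$ for all $i$. Since $u_i(p^*)>0$, the expected number of her tasks that are not done in $\mathcal J(i)$ is at most $KL$ under $\mathbb P^i$.

Let $\mathcal E=\{\sum_{j\in\mathcal J(i)}n_j\ge N/(2L)\}$, and let $i'$ be a rival of $i$. Markov's inequality and $\mathbb P(G<N/L)\le1/L$ give
$$\mathbb P^i(\mathcal E)\ge1-1/L-KL^2/N,\qquad\mathbb P^{i'}(\mathcal E)\le KL^2/N.$$
By the data processing inequality, (15) is at least
$$\mathbb P^i(\mathcal E)\log\frac1{\mathbb P^{i'}(\mathcal E)}-\log2\ge(1-o(1))L.$$
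Thus $z_j=\mathbb E^i[n_j]/((1-o(1))L)$ is feasible in (2). It follows that $\ell_i\ge(1-o(1))\kappa_iL$, and (14) gives the claim.

**Part (b).** Let $d=1/(10\sqrt N)$ and $\lambda_1=\lambda_2=1/2$. Take $C_1=(\frac12+d,\frac12)$ and $C_2=(\frac12,\frac12+d)$. Then $p^*=0$.

By (15), $\mathrm{KL}(\mathbb P^1,\mathbb P^2)\le5d^2N=1/20$. By Pinsker's inequality, the total variation distance is less than $1/6$. Let $\mathcal E=\{n_1\ge N/4\}$. Since $\mathbb P(G<N/2)\le1/2$,
$$\ell_1+\ell_2\ge d\,\mathbb E^1[G-n_1]+d\,\mathbb E^2[n_1]\ge\frac{dN}4\Big(\mathbb P^1(\mathcal E^c)-\frac12+\mathbb P^2(\mathcal E)\Big)\ge\frac{dN}{12}.$$
Now (14) gives $\Gamma_T\ge d/24$.

**Part (c).** Divide time into blocks of $m=\lceil4BN\rceil$ slots. Independently of the past, a block has no arrivals with probability $(1-\lambda/N)^m\ge e^{-10\lambda B}$. By memorylessness, the clients present just before the block hold at most $BN\le m/4$ tasks in expectation. Each server therefore has expected unused capacity at least $\frac34me^{-10\lambda B}$ per block. Apply (13).

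**Part (d).** Take $\mu=(1,1)$ and one class, with $\lambda=1$ and payoffs $(3/4,1/4)$. Let $s_t\in\{0,1\}$ count the tasks done by server 2 in slot $t$. Since $0\in P^*$, identity (13) gives $\Gamma_T\ge\frac1{2T}\sum_{t\le T}\mathbb Es_t$.

Put $b=\lceil4B\rceil$ and $f(z)=\sum_{k=1}^z\min(k,b)$. Each departure in slot $t$ lowers $f$ by at most $\min(Z_t,b)$. Given the past, the expected number of departures is at most the expectation of $(1+s_t)/N$. The next slot has an arrival with probability $1/N$. That arrival raises $f$ by at least $\min(Z_t+1,b)$ minus the number of departures. Hence
$$N\,\mathbb E[f(Z_{t+1})-f(Z_t)]\ge\mathbb P(Z_t<b)-\frac2N-b\,\mathbb Es_t\ge\frac12-b\,\mathbb Es_t,$$
where we used Markov's inequality and $N\ge8$.

Since $0\le\mathbb Ef(Z_t)\le bB$, averaging over $t$ gives $\liminf_TT^{-1}\sum_{t\le T}\mathbb Es_t\ge1/(2b)$. Therefore $\liminf_T\Gamma_T\ge1/(4b)\ge1/(20B)$. ∎
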